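\documentclass{elsart}
\usepackage{amssymb,amsfonts}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\twomat}[4]{\left(\begin{array}{cc}#1&#2\\#3&#4\end{array}\right)}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\AM}{{\rm AM}}
\newcommand{\GM}{{\rm GM}}
\newcommand{\QM}{{\rm QM}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\beas}{\begin{eqnarray*}}
\newcommand{\eeas}{\end{eqnarray*}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{A Sharp Entropy Bound for Wasserstein Geodesics with an Application in Diffusion Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
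\begin{abstract}
Let $\mu_1$ and $\mu_2$ be any probability measures on $\R^n$ with finite covariance matrices $D_1$ and $D_2$.
We prove that along a quadratic Wasserstein geodesic $\mu(p)$, $0\le p\le1$, from $\mu_2$ to $\mu_1$ the entropy satisfies
\[
h(\mu(p))\le \frac n2\log(2\pi e)+\log\det\left(pD_1^{1/2}+(1-p)D_2^{1/2}\right),
\]
with equality for Gaussians with commuting covariances.
The Gaussian case is Audenaert's inequality between the Procrustes and the Euclidean root interpolation of diffusion tensors.
For non-Gaussian measures the Procrustes determinant can be exceeded, but the Euclidean root determinant cannot.
The bound extends to barycentres of any finite number of measures, without loss in dimension two
and with an additive loss of at most $3\log(361/360)$ in dimension three.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Diffusion MRI probes, in each voxel, the probability distribution of the displacement of water molecules, known as the propagator.
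Diffusion tensor imaging (DTI) models this distribution as a Gaussian and records its covariance matrix $D$.
When an image is resampled, the data of neighbouring voxels must be interpolated. A basic concern is then ``swelling'':
the interpolated distribution may occupy much more volume than the measured ones.
In DTI this volume is measured by $\det D$.

Two of the interpolation methods studied in \cite{dryden,zhou} will concern us.
Write $Q_j=D_j^{1/2}$ and $|A|=(A^TA)^{1/2}$, and let $Q_2Q_1=U|Q_2Q_1|$ be a polar decomposition.
The Euclidean root path and the Procrustes path are
\[
D_H(p)=(pQ_1+(1-p)Q_2)^2,\qquad D_S(p)=|pQ_1+(1-p)U^TQ_2|^2,
\]
where $0\le p\le1$. Audenaert \cite{aud} showed that the second swells no more than the first:
\be
\det D_S(p)\le\det D_H(p).\label{eq:aud}
\ee
This has led to a number of further determinantal inequalities and majorisation relations; see for example \cite{lin,bjl2,ghabries,vuong}.
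These are statements about matrices, and so they describe the Gaussian model.
Real propagators are often far from Gaussian, notably where fibres cross, and one would like to process the propagators themselves \cite{cheng}.

Both the Procrustes method and the notion of swelling make sense for a general probability measure on $\R^n$.
Throughout, all measures are assumed to have finite second moments.
Choose random vectors $X_1$ and $X_2$ with laws $\mu_1$ and $\mu_2$, coupled so as to minimise $\E\|X_1-X_2\|^2$, and put
\[
\mu(p)=\mbox{the law of }\ pX_1+(1-p)X_2 .
\]
This is McCann's displacement interpolation \cite{mccann}, a geodesic of the quadratic Wasserstein distance.
If $\mu_1$ and $\mu_2$ are non-degenerate Gaussians, then $\mu(p)$ is Gaussian with covariance $D_S(p)$; see \cite{bjl1}.
To measure volume we use the entropy $h(\mu)=-\int f\log f$, where $f$ is the density of $\mu$,
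with $h(\mu)=-\infty$ if there is no density. We normalise it as
\[
V(\mu):=(2\pi e)^{-n}\exp(2h(\mu)),
\]
so that a Gaussian with covariance $D$ has $V=\det D$.

The question is how large $V(\mu(p))$ can be when only the tensors $D_1$ and $D_2$ are known.
McCann's convexity theorem gives the lower bound $V(\mu(p))\ge V(\mu_1)^pV(\mu_2)^{1-p}$.
Upper bounds for the entropy of a sum are the subject of reverse entropy power inequalities \cite{cz,bm},
which are stated in terms of the entropies of the summands and need convexity assumptions on the densities.
The largest entropy of a sum over all couplings is studied in \cite{ac}.
We are not aware of an earlier sharp upper bound that exploits the optimality of the coupling.

Our main result is that $V(\mu(p))\le\det D_H(p)$ for all $\mu_1$ and $\mu_2$.
Thus the conclusion drawn from (\ref{eq:aud}) does not depend on the Gaussian model.
The reason is not that Gaussians swell most, for we show that $V(\mu(p))$ can be larger than $\det D_S(p)$.
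We also treat interpolation between more than two voxels, as is needed on a three-dimensional grid.
There the Euclidean root determinant remains an upper bound, up to a factor below $1.017$ for $n=3$,
while already for three measures in the plane no multiple of the Procrustes determinant is one.

\section{Main Results}
In the statements below, $\mu_j$ is a probability measure on $\R^n$ with covariance $D_j=Q_j^2$, $Q_j\ge0$.
If there are several optimal couplings, any one of them may be used.

\begin{theorem}\label{th:main}
For all $\mu_1$, $\mu_2$ and $0\le p\le1$,
\be
V(\mu(p))\le\det(pQ_1+(1-p)Q_2)^2.\label{eq:main}
\ee
If $D_1,D_2>0$ and $0<p<1$, then equality holds if and only if $\mu_1$ and $\mu_2$ are Gaussian and $D_1D_2=D_2D_1$.
\end{theorem}

The proof does not use (\ref{eq:aud}), which is the Gaussian case.
It applies equally to the R\'enyi entropies $h_\alpha=(1-\alpha)^{-1}\log\int f^\alpha$, where $h_1=h$ and $h_\infty=-\log\|f\|_\infty$.
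The last of these measures swelling by the loss of height of the propagator's peak.
For $n/(n+2)<\alpha\le\infty$, the entropy $h_\alpha$ attains a finite maximum $b_\alpha$ on the densities with covariance $I$;
see \cite{jv} for $\alpha<\infty$, while for $\alpha=\infty$ the maximiser is uniform on a ball.

\begin{corollary}\label{cor:renyi}
Let $n/(n+2)<\alpha\le\infty$ and $0\le p\le1$. If $\mu(p)$ has a density, then
\[
h_\alpha(\mu(p))\le b_\alpha+\log\det(pQ_1+(1-p)Q_2).
\]
For every commuting pair $D_1,D_2>0$ there are measures with these covariances for which equality holds.
\end{corollary}

Now let $w_1,\ldots,w_m$ be non-negative weights with sum $1$, where $m\ge2$.
A \emph{barycentre} of $\mu_1,\ldots,\mu_m$ is a measure $\nu$ that minimises $\sum_jw_jW_2(\nu,\mu_j)^2$,
where $W_2$ is the quadratic Wasserstein distance \cite{agueh}.
For Gaussians, at least one of them non-degenerate and of positive weight, the barycentre is unique and Gaussian.
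Its covariance is the Procrustes mean of the $D_j$.

\begin{theorem}\label{th:bary}
Every barycentre $\nu$ of $\mu_1,\ldots,\mu_m$ satisfies
\[
V(\nu)\le\kappa^{2n}\det\Big(\sum_{j=1}^mw_jQ_j\Big)^2,
\]
where one can take
\begin{enumerate}
\item[(i)] $\kappa=1$ if $m=2$ or $n\le2$;
\item[(ii)] $\kappa=361/360$ if $n=3$;
\item[(iii)] $\kappa=\min(\sqrt m,\sqrt{\pi n/2})$ in general.
\end{enumerate}
\end{theorem}

For $n=3$ the quantity $V^{1/3}$ therefore exceeds its Euclidean root value by less than $0.6\%$,
whatever the number of voxels and the shape of their propagators.
For Gaussian measures, the inequality with $\kappa=1$ was conjectured in \cite[Section 3]{bjl2}.
We do not know whether $\kappa=1$ is valid for arbitrary measures when both $m\ge3$ and $n\ge3$.

The last theorem describes what happens if the Procrustes determinant is used as the bound instead.

\begin{theorem}\label{th:proc}
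(i) Let $C_n$ be the least constant such that $V(\mu(p))\le C_n\det D_S(p)$ for all $0\le p\le1$ and all $\mu_1,\mu_2$ on $\R^n$ with $D_1,D_2>0$. Then
\[
2^{\lfloor n/2\rfloor}\le C_n\le4^n.
\]
(ii) For three measures on $\R^2$ with equal weights and $D_1>0$, there is no constant $C$ such that $V(\nu)$ is always at most
$C$ times the determinant of the Procrustes mean of $D_1,D_2,D_3$.
\end{theorem}

One might hope to prove Theorem \ref{th:main} by bounding the determinant of the covariance of $\mu(p)$, but this is not possible.
Let $u,v\in\R^2$ be unit vectors at an acute angle $\vartheta$. Let $\xi$ be standard normal, and let $\zeta$ be an increasing function of $\xi$
with variance $1$ whose correlation with $\xi$ is $\rho<1$. The coupling $(\xi u,\zeta v)$ is optimal, and
\[
\det\cov\mu(1/2)=\frac{(1-\rho^2)\sin^2\vartheta}{16},\qquad\det D_H(1/2)=\frac{\sin^4\vartheta}{16}.
\]
The ratio of these is unbounded as $\vartheta\to0$.

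We will therefore first deform $\mu(p)$ by an injective map that does not decrease volume, and bound the covariance of the image.
The map is non-linear in general, but it is specified by two matrices that depend only on $D_1$, $D_2$ and $p$.
Section \ref{sec:coup} recalls the facts about optimal couplings that make such maps available.
In Section \ref{sec:det} we find a ball of matrices for which the map expands volume,
and in Section \ref{sec:trace} we select from this ball matrices that make the covariance small.
The theorems are proved in Section \ref{sec:proof}.

All matrices are real. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_1$ for the trace norm and
$\|\cdot\|_2$ for the Frobenius norm. A \emph{contraction} is a matrix $U$ with $\|U\|\le1$.
For a random vector $Z$, $h(Z)$ and $V(Z)$ refer to its law.

\section{Optimal Couplings\label{sec:coup}}
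It is convenient to include the weights in the random vectors.

\begin{definition}
A tuple $(Y_1,\ldots,Y_m)$ of square integrable random vectors in $\R^n$ is \emph{optimal} if it maximises
$\E\|Y_1+\cdots+Y_m\|^2$ among all tuples with the same marginal laws.
\end{definition}

The measure $\mu(p)$ is the law of the sum of the optimal pair $(pX_1,(1-p)X_2)$.
Likewise, every barycentre $\nu$ is the law of the sum of an optimal tuple $(w_1X_1,\ldots,w_mX_m)$ in which $X_j$ has law $\mu_j$ (cf.\ \cite{agueh}).
To see this, let $Z$ have law $\nu$, couple each $X_j$ optimally to $Z$, and put $\bar X=\sum_jw_jX_j$. Then
\[
\sum_jw_j\E\|Z-X_j\|^2=\E\|Z-\bar X\|^2+\sum_jw_j\E\|X_j\|^2-\E\|\bar X\|^2 .
\]
As the left-hand side is minimal, we must have $Z=\bar X$, and $\E\|\bar X\|^2$ must be maximal.

We need two classical facts. The first is the Knott--Smith criterion \cite[Theorem 2.12]{villani}:
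a pair $(Y_1,Y_2)$ is optimal if and only if $Y_2\in\partial\varphi(Y_1)$ almost surely,
for some proper lower semicontinuous convex function $\varphi$.
The second is due to Minty \cite{minty} and Moreau \cite{moreau}: for such $\varphi$, the map $F=({\rm id}+\partial\varphi)^{-1}$
is single-valued on all of $\R^n$, is the gradient of a convex function, and satisfies
\be
\|F(z)-F(z')\|^2\le\langle F(z)-F(z'),z-z'\rangle .\label{eq:firm}
\ee
In particular $F$ is Lipschitz, and its derivative exists and is positive semidefinite almost everywhere.

A \emph{resolution of the identity} is a tuple of positive semidefinite matrices $H_1,\ldots,H_m$ with sum $I$.

\begin{lemma}\label{lem:param}
Let $(Y_1,\ldots,Y_m)$ be optimal, with sum $Z$. There are Lipschitz maps $F_j:\R^n\to\R^n$ and a closed set $E\subset\R^n$
with the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $Z\in E$ and $Y_j=F_j(Z)$ for all $j$.
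\item[(b)] For Lebesgue almost every $z\in E$, the derivatives $F_j'(z)$ form a resolution of the identity.
\item[(c)] For $z,z'\in E$, the vectors $d_j=F_j(z)-F_j(z')$ and $d=z-z'$ satisfy
\be
\sum_jd_j=d,\qquad\Big\|\sum_j\pm d_j\Big\|\le\|d\|\quad\mbox{for all choices of signs.}\label{eq:signs}
\ee
\end{enumerate}
\end{lemma}
\textit{Proof.}
For $\cJ\subset\{1,\ldots,m\}$ put $Y_\cJ=\sum_{j\in\cJ}Y_j$. The pair $(Y_\cJ,Z-Y_\cJ)$ is optimal.
Otherwise we could take a better coupling of these two sums and draw each group of summands from its conditional law given its sum,
which would increase $\E\|Z\|^2$.
By the two facts above, $Y_\cJ=F_\cJ(Z)$ almost surely, where $F_\cJ$ is the gradient of a convex function and satisfies (\ref{eq:firm}).

Write $F_j=F_{\{j\}}$. Let $E$ be the set of those $z$ for which $\sum_jF_j(z)=z$ and $\sum_{j\in\cJ}F_j(z)=F_\cJ(z)$ for all $\cJ$.
Then (a) holds. The derivative of a Lipschitz map vanishes almost everywhere on its zero set; applied to $\sum_jF_j-{\rm id}$, this gives (b).
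Finally, by (\ref{eq:firm}) the vector $d_\cJ=\sum_{j\in\cJ}d_j$ satisfies $\|d_\cJ\|^2\le\langle d_\cJ,d\rangle$.
This is the same as $\|2d_\cJ-d\|\le\|d\|$, which is (c).
\qed

Let $u$ be uniformly distributed on the unit sphere of $\R^n$, and put $\ell_n=1/\E|u_1|$. Then $\ell_1=1$, $\ell_2=\pi/2$ and $\ell_3=2$.
For a standard Gaussian vector $N$ we have $\sqrt{2/\pi}=\E|N_1|=\E\|N\|\,\E|u_1|$, so $\ell_n\le\sqrt{\pi n/2}$ in general.

\begin{lemma}\label{lem:signs}
If (\ref{eq:signs}) holds, then $\sum_j\|d_j\|\le L\|d\|$, where $L=\min(\sqrt m,\ell_n)$.
\end{lemma}
\textit{Proof.}
Squaring and averaging over the signs gives $\sum_j\|d_j\|^2\le\|d\|^2$, and hence the bound $\sqrt m$.
A suitable choice of signs gives $\sum_j|\langle d_j,u\rangle|\le\|d\|$ for each unit vector $u$. Averaging over $u$ gives the bound $\ell_n$.
\qed

Recall that Gaussians maximise entropy for a given covariance. In our notation,
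\be
V(Z)\le\det\cov Z,\label{eq:maxent}
\ee
and for $\cov Z>0$ equality holds only if $Z$ is Gaussian.
The next lemma combines this with a change of variables, in the manner familiar from transport proofs of geometric and entropic inequalities
\cite{mccann,barthe,rioul}.

\begin{lemma}\label{lem:change}
In the setting of Lemma \ref{lem:param}, let $K_1,\ldots,K_m$ be $n\times n$ matrices and let $\delta>0$. Suppose that
$\Phi=\sum_jK_jF_j$ is injective on $E$, and that $\det\sum_jK_jH_j\ge\delta$ for every resolution of the identity.
If $Z$ has a density $f$, then $\Phi(Z)=\sum_jK_jY_j$ has a density $g$ with
\be
g(\Phi(Z))\le f(Z)/\delta\quad\mbox{almost surely.}\label{eq:dens}
\ee
Whether or not $Z$ has a density,
\be
\delta^2\,V(Z)\le V(\Phi(Z))\le\det\cov\sum_jK_jY_j.\label{eq:change}
\ee
\end{lemma}
\textit{Proof.}
The map $\Phi$ is Lipschitz, and $\det\Phi'\ge\delta$ almost everywhere on $E$ by Lemma \ref{lem:param}(b).
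By the area formula \cite[Chapter 3]{eg}, $\Phi(Z)$ has the density given by $g(\Phi(z))=f(z)/\det\Phi'(z)$ on $\Phi(E)$ and by $0$ elsewhere.
This proves (\ref{eq:dens}). Taking logarithms and expectations gives $h(\Phi(Z))\ge h(Z)+\log\delta$,
which is the first inequality of (\ref{eq:change}); if $Z$ has no density, that inequality is trivial. The second one is (\ref{eq:maxent}).
\qed

\section{A Determinantal Inequality\label{sec:det}}
In this section we show that the determinant condition of Lemma \ref{lem:change} holds with $\delta=1$
when the $K_j$ lie in a certain operator norm ball that has $I$ on its boundary.

We use the following form of Lidskii's theorem \cite[Section III.4]{bhatia}. For symmetric $A$ and $B$,
\be
\lambda^\downarrow(A)+\lambda^\uparrow(B)\prec\lambda(A+B).\label{eq:lidskii}
\ee
Here $\lambda^\downarrow$ and $\lambda^\uparrow$ list the eigenvalues in decreasing and increasing order, and $\prec$ denotes majorisation.
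All we need to know about this relation is that $x\prec y$ implies $\sum_i\phi(y_i)\le\sum_i\phi(x_i)$ for concave $\phi$.
We also use the Ostrowski--Taussky inequality
\be
\det A\ge\det S\qquad\mbox{if }S=(A+A^T)/2>0,\label{eq:ot}
\ee
which holds because $S^{-1/2}AS^{-1/2}-I$ is skew-symmetric.

The scalar ingredient is the following.

\begin{lemma}\label{lem:means}
Let $\GM$, $\AM$ and $\QM$ be the geometric, arithmetic and quadratic means of $n$ positive numbers.
If $n\le2$ and $c=1$, or if $n=3$ and $c=9/10$, then
\[
(1+c)\AM-c\,\QM\ge\GM.
\]
\end{lemma}
\textit{Proof.}
For $n\le2$ we have $\GM^2+\QM^2=2\AM^2$, and so $\GM+\QM\le2\AM$.

For $n=3$ we normalise to $\AM=1$ and write the numbers as $1+x_i$, with $\sum_ix_i=0$ and $\sum_ix_i^2=6s^2$, $s\ge0$.
The polynomial $x^3-3s^2x-x_1x_2x_3$ has the real roots $x_i$, so $|x_1x_2x_3|\le2s^3$. Hence $\GM^3\le1-3s^2+2s^3$.
Put $q=\QM-1$. Then $0\le q\le\sqrt3-1<3/4$ and $s^2=q+q^2/2$.
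It suffices to prove $1-3s^2+2s^3\le(1-0.9q)^3$, that is,
\[
2s^3\le q\,(0.3+3.93q-0.729q^2).
\]
Both sides are non-negative. The square of the right-hand side minus the square of the left-hand side is exactly $q^2$ times
\[
0.09-1.642q+9.0075q^2-8.72994q^3+0.031441q^4 .
\]
Coefficient by coefficient, this polynomial dominates
\[
(q-0.11)^2(7-8.73q)=0.0847-1.645633q+8.9206q^2-8.73q^3,
\]
which is non-negative for $q\le3/4$.
\qed

\begin{lemma}\label{lem:det}
Let $H_1,\ldots,H_m$ be a resolution of the identity on $\R^n$, and let $K_j=(1+c)I-cU_j$ with contractions $U_j$.
Suppose that $\min(m,n)\le2$ and $c=1$, or that $n=3$ and $c=9/10$. Then
\[
\det\sum_jK_jH_j\ge1.
\]
\end{lemma}
\textit{Proof.}
We first show that for every positive definite matrix $G$,
\be
(1+c)\trace G-c\sum_j\|H_jG\|_1\ge n(\det G)^{1/n}.\label{eq:G}
\ee
Two applications of the Cauchy--Schwarz inequality give
\[
\sum_j\|H_jG\|_1\le\sum_j\|H_j^{1/2}\|_2\,\|H_j^{1/2}G\|_2\le(n\trace G^2)^{1/2}.
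\]
So (\ref{eq:G}) follows from Lemma \ref{lem:means} if $n\le2$ and $c=1$, and if $n=3$ and $c=9/10$.

There remains the case $m=2$, $c=1$, with $n$ arbitrary. The function $H\mapsto\|HG\|_1+\|(I-H)G\|_1$ is convex on $\{0\le H\le I\}$.
We may therefore assume that $H_1$ is an extreme point of this set, that is, an orthogonal projection.
Then $O=H_1-H_2$ is a symmetric orthogonal matrix, and
\beas
\|H_1G\|_1+\|H_2G\|_1&=&\trace(H_1G^2H_1+H_2G^2H_2)^{1/2}\\
&=&\trace\left((G^2+OG^2O)/2\right)^{1/2}.
\eeas
Let $\gamma_1\ge\cdots\ge\gamma_n$ be the eigenvalues of $G$, and write $\tilde\gamma_i=\gamma_{n+1-i}$.
By (\ref{eq:lidskii}) and the concavity of the square root, the last trace is at most $\sum_i((\gamma_i^2+\tilde\gamma_i^2)/2)^{1/2}$.
We now apply Lemma \ref{lem:means} to each pair $\gamma_i,\tilde\gamma_i$, and find that the left-hand side of (\ref{eq:G}) is at least
\[
\sum_{i=1}^n\left(\gamma_i+\tilde\gamma_i-\sqrt{\frac{\gamma_i^2+\tilde\gamma_i^2}{2}}\right)
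\ge\sum_{i=1}^n\sqrt{\gamma_i\tilde\gamma_i}\ge n(\det G)^{1/n}.
\]
This completes the proof of (\ref{eq:G}).

Let $A=\sum_jK_jH_j=(1+c)I-c\sum_jU_jH_j$, and let $S$ be its symmetric part.
Since $\trace U_jH_jG\le\|H_jG\|_1$, inequality (\ref{eq:G}) gives
\[
\trace SG=\trace AG\ge n(\det G)^{1/n}\qquad\mbox{for all }G>0.
\]
In particular $S\ge0$. For $G=(S+\epsilon I)^{-1}$ with $\epsilon>0$ the left-hand side is at most $n$, so $\det(S+\epsilon I)\ge1$.
Hence $\det S\ge1$, and (\ref{eq:ot}) gives $\det A\ge1$.
\qed

\section{Trace Norm\label{sec:trace}}
The trace norm is relevant here because it controls the covariance of a sum under any coupling.
A square integrable random vector $W$ defines the linear map $u\mapsto\langle u,W-\E W\rangle$ from $\R^n$ into $L^2$.
The trace norm of this map is $\trace(\cov W)^{1/2}$, so the triangle inequality reads
\be
\trace\Big(\cov\sum_jW_j\Big)^{1/2}\le\sum_j\trace(\cov W_j)^{1/2}.\label{eq:tri}
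\ee
If $\cov W_j=A_jA_j^T$, the $j$-th term on the right is $\|A_j\|_1$.

For positive semidefinite $P$ and $R$ one has $\|PR\|_1\ge\trace PR$, with equality only if $P$ and $R$ commute.
We need an inequality in the opposite direction. For $c=1$, the next lemma shows that this can be achieved by inserting a matrix
from the ball of Lemma \ref{lem:det} between the two factors.

\begin{lemma}\label{lem:trace}
Let $P,R\ge0$ and $c>0$. There is a contraction $U$ such that $K=(1+c)I-cU$ satisfies
\[
\|PKR\|_1=\frac{(1+c)^2}{4c}\trace PR-\frac1c\left\|P^{1/2}\Big(K-\frac{1+c}2I\Big)R^{1/2}\right\|_2^2 .
\]
\end{lemma}
\textit{Proof.}
The bilinear form $\beta(A,B)=\trace A^TPBR$ is symmetric, and $\beta(A,A)=\|P^{1/2}AR^{1/2}\|_2^2$.
The contractions form a compact convex set; choose $U$ in it so that $\beta(K,K)$ is minimal.
The first order condition for a minimum is that $\beta(U-U',K)\ge0$ for every contraction $U'$. Therefore
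\[
\beta(U,K)=\max_{\|U'\|\le1}\trace (U')^TPKR=\|PKR\|_1 .
\]
On the other hand, with $a=(1+c)/2$ we have $cU=2aI-K$, and so
\[
c\,\beta(U,K)=a^2\beta(I,I)-\beta(K-aI,K-aI).
\]
Comparing the two expressions proves the lemma.
\qed

\section{Proofs of the Theorems\label{sec:proof}}
We begin with Theorem \ref{th:bary}. The argument applies to the sum of any optimal tuple, and so it also gives inequality (\ref{eq:main}).

\textit{Proof of Theorem \ref{th:bary}.}\\
Let $(Y_1,\ldots,Y_m)$ be an optimal tuple with sum $Z$ and $\cov Y_j=R_j^2$, where $R_j=w_jQ_j$. Put $M=\sum_jR_j$.
We must show that $V(Z)\le\kappa^{2n}\det M^2$.
If $Mu=0$ for some $u\ne0$, then $R_ju=0$ for all $j$. In that case $\langle u,Z\rangle$ is constant and $V(Z)=0$.
So we assume $M>0$ and put $P=M^{-1}$.

Let $c>0$, and let $K_j=(1+c)I-cU_j$ be the matrix that Lemma \ref{lem:trace} provides for the pair $P,R_j$.
Let $C$ be the covariance of $\sum_jPK_jY_j$.
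The arithmetic--geometric mean inequality, (\ref{eq:tri}), Lemma \ref{lem:trace} and the identity $\sum_j\trace PR_j=n$ give
\be
(\det C)^{1/(2n)}\le\frac1n\trace C^{1/2}\le\frac1n\sum_j\|PK_jR_j\|_1\le\frac{(1+c)^2}{4c}.\label{eq:chain}
\ee
Consequently,
\be
\det\cov\sum_jK_jY_j\le\left(\frac{(1+c)^2}{4c}\right)^{2n}\det M^2.\label{eq:cov}
\ee
Furthermore, for vectors satisfying (\ref{eq:signs}), Lemma \ref{lem:signs} gives
\be
\Big\langle\sum_jK_jd_j,d\Big\rangle\ge(1+c)\|d\|^2-c\|d\|\sum_j\|d_j\|\ge(1+c-cL)\|d\|^2.\label{eq:mono}
\ee
By Lemma \ref{lem:param}(c), the map $\Phi=\sum_jK_jF_j$ is thus injective on $E$ whenever $1+c-cL>0$.

In case (i) we take $c=1$ and have $L\le\pi/2$. In case (ii) we take $c=9/10$ and have $L\le2$.
In both cases $1+c-cL>0$, and by Lemma \ref{lem:det} we may apply Lemma \ref{lem:change} with $\delta=1$.
Together with (\ref{eq:cov}) this gives the claim with $\kappa=(1+c)^2/(4c)$, which equals $1$ and $361/360$, respectively.

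In case (iii) we take $c=1/(2L-1)$, so that $1+c-cL=cL>0$ and $(1+c)^2/(4c)=cL^2$.
For any resolution of the identity we have $-I\le\sum_j\pm H_j\le I$, so the vectors $d_j=H_jd$ satisfy (\ref{eq:signs}).
By (\ref{eq:mono}), the symmetric part of $\sum_jK_jH_j$ is at least $cL\,I$.
In view of (\ref{eq:ot}), Lemma \ref{lem:change} applies with $\delta=(cL)^n$, and (\ref{eq:cov}) gives the claim with $\kappa=L$.
\qed

\textit{Proof of Theorem \ref{th:main}.}\\
Only the equality statement remains. We keep the notation of the previous proof, with $m=2$ and $c=1$.
We may assume that the $Y_j$ have mean zero, and by hypothesis $R_1,R_2>0$.

Suppose $V(Z)=\det M^2$. Then all inequalities in (\ref{eq:change}) and (\ref{eq:chain}) are equalities.
In particular the last term in Lemma \ref{lem:trace} vanishes for both $j$. Hence $K_j=I$ and $\|PR_j\|_1=\trace PR_j$.
So $R_1$ and $R_2$ commute with $M=R_1+R_2$, and therefore with each other.
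Equality in (\ref{eq:chain}) also gives $C=I$, and equality in (\ref{eq:change}) shows that $\Phi(Z)=Z$ is Gaussian.
Thus $N=PZ$ is a standard Gaussian vector. Since $P$, $R_1$ and $R_2$ commute,
\[
\sum_j\E\|P^{1/2}R_j^{-1/2}(Y_j-R_jN)\|^2=2\sum_j\trace PR_j-2\,\E\langle PZ,N\rangle=0.
\]
It follows that $Y_j=R_jN$, so $\mu_1$ and $\mu_2$ are Gaussian.

Conversely, for Gaussians with commuting covariances $V(\mu(p))=\det D_S(p)$ and $D_S(p)=D_H(p)$.
\qed

\textit{Proof of Corollary \ref{cor:renyi}.}\\
For $\alpha\ne1,\infty$ we have $h_\alpha(Z)=(1-\alpha)^{-1}\log\E f(Z)^{\alpha-1}$.
So (\ref{eq:dens}), with $\delta=1$, gives $h_\alpha(Z)\le h_\alpha(\Phi(Z))$, and it plainly does so for $\alpha=1$ and $\alpha=\infty$ too.
By a linear change of variables and (\ref{eq:cov}),
\[
h_\alpha(\Phi(Z))\le b_\alpha+\frac12\log\det\cov\Phi(Z)\le b_\alpha+\log\det M.
\]
For sharpness, let $X$ have covariance $I$ and $h_\alpha(X)=b_\alpha$, and put $X_j=Q_jX$.
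If $Q_1$ and $Q_2$ commute, then $Q_2Q_1^{-1}>0$, so this coupling is optimal. It gives equality.
\qed

\textit{Proof of Theorem \ref{th:proc}(i), upper bound.}\\
By (\ref{eq:maxent}) we may assume $0<p<1$, so that $R_1,R_2>0$.
Let $T$ be the geometric mean $R_1^{-2}\#R_2^2$, which is the positive definite solution of $TR_1^2T=R_2^2$, and let $t_i$ be its eigenvalues.
The optimal Gaussian pair with covariances $R_1^2$ and $R_2^2$ has the form $(Y,TY)$. Hence
\[
\det D_S(p)=\det R_1^2\,\prod_i(1+t_i)^2.
\]
We apply Lemma \ref{lem:change} with $K_1=T$ and $K_2=I$.
For $m=2$, (\ref{eq:signs}) implies $\langle d_1,d_2\rangle\ge0$. So $Td_1+d_2=0$ forces $d_1=d_2=0$, and $\Phi$ is injective on $E$.
Let $A$ be the positive part of $I-T$. For $0\le H\le I$,
\beas
\det(TH+I-H)&=&\det(I+H^{1/2}(T-I)H^{1/2})\\
&\ge&\det(I-H^{1/2}AH^{1/2})=\det(I-A^{1/2}HA^{1/2})\\
&\ge&\det(I-A),
\eeas
so we can take $\delta=\prod_i\min(t_i,1)$.
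Finally, $\cov(TY_1+Y_2)\le2\cov(TY_1)+2\cov Y_2=4TR_1^2T$. Thus (\ref{eq:change}) gives
\[
V(Z)\le4^n\det R_1^2\,\prod_i\max(t_i,1)^2\le4^n\det D_S(p),
\]
as required.
\qed

\textit{Proof of Theorem \ref{th:proc}(i), lower bound.}\\
We take $p=1/2$. Independent optimal pairs combine to an optimal pair on the product space, and both $V$ and $\det D_S$ multiply.
As Gaussians show that $C_1\ge1$, it suffices to find examples in the plane for which the ratio $V/\det D_S$ comes arbitrarily close to $2$.

Let $\theta$ be a smooth $2\pi$-periodic function with mean zero and $\max|\theta|<1$, and let $\Theta$ be periodic with $\Theta''=\theta$.
A bar will denote the mean over a period. For $\epsilon>0$ and $s\in\R^2$ put
\[
\psi(s)=\epsilon^2\Theta(s_1/\epsilon)-\epsilon^4\theta(s_1/\epsilon)\left(1-\cos(s_2/\epsilon^2)\right).
\]
Uniformly in $s$,
\be
\nabla^2\psi(s)=\theta(s_1/\epsilon)\diag\left(1,-\cos(s_2/\epsilon^2)\right)+O(\epsilon).\label{eq:hess}
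\ee
So there is $\rho<1$ with $\|\nabla^2\psi\|\le\rho$ for all small $\epsilon$, and the maps ${\rm id}\pm\nabla\psi$ are diffeomorphisms of $\R^2$.
The map $({\rm id}+\nabla\psi)\circ({\rm id}-\nabla\psi)^{-1}$ has the symmetric positive definite derivative
$(I+\nabla^2\psi)(I-\nabla^2\psi)^{-1}$, and is therefore the gradient of a convex function $\varphi$.

Let $N_1,N_2$ be independent standard normal variables, and put
\[
S=(N_1,\epsilon^3N_2),\qquad S^\pm=S\pm\nabla\psi(S),\qquad B=\twomat{b}{\sqrt{b^2-1}}{\sqrt{b^2-1}}{b},
\]
where $b>1$. Then $B>0$ and $\det B=1$. We define $Y_1=B^{-1/2}S^-$ and $Y_2=B^{1/2}S^+$.
Since $Y_2=B^{1/2}\nabla\varphi(B^{1/2}Y_1)$, this pair is optimal. Let $\mu_j$ be the law of $2Y_j$, so that $\mu(1/2)$ is the law of
$Z=B^{-1/2}(S^-+BS^+)$.

We first compute $V(Z)$. The derivative of $S^-+BS^+$ with respect to $S$ is $J(\nabla^2\psi)$, where $J(A)=I-A+B(I+A)$.
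A product of two positive definite matrices has positive eigenvalues, so for symmetric $A$ with $\|A\|\le\rho$,
\[
\det J(A)=\det(I-A)\det\left(I+B(I+A)(I-A)^{-1}\right)\ge(1-\rho)^2.
\]
This also applies to averages of $\nabla^2\psi$ along segments, which shows that $S\mapsto Z$ is injective. Hence
$h(Z)=h(S)+\E\log\det J(\nabla^2\psi(S))$, where $V(S)=\epsilon^6$.
By (\ref{eq:hess}), the difference $\nabla^2\psi(S)-\theta(N_1/\epsilon)\diag(1,-1)$ tends to zero pointwise as $\epsilon\to0$.
Moreover, for $|t|\le1$,
\[
\det J(\diag(t,-t))=2(1-t^2)+2b(1+t^2)\ge2b(1+t^2).
\]
The law of $N_1/\epsilon$ modulo $2\pi$ tends to the uniform law. By bounded convergence we obtain
\be
\liminf_{\epsilon\to0}\epsilon^{-6}V(Z)\ge4b^2\exp\left(2\,\overline{\log(1+\theta^2)}\right).\label{eq:VZ}
\ee

Next we compute $\det D_S(1/2)$. We have
\[
S_1^\pm=N_1+O(\epsilon),\qquad S_2^\pm=\epsilon^3\left(N_2\mp\theta(N_1/\epsilon)\,\epsilon^{-1}\sin(\epsilon N_2)\right).
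\]
The first component is even in $N_2$ and the second is odd. So the covariances $C^\pm$ of $S^\pm$ are diagonal, and since $\bar\theta=0$,
\[
C^\pm=\diag\left(1+o(1),\ \epsilon^6\big(1+\overline{\theta^2}+o(1)\big)\right).
\]
Thus $T_0=(C^+)^{1/2}(C^-)^{-1/2}$ is positive definite and tends to $I$.
If $X$ is Gaussian with covariance $C^-$, then $(B^{-1/2}X,B^{1/2}T_0X)$ is an optimal Gaussian pair with the same covariances as $Y_1$ and $Y_2$.
Hence
\[
\det D_S(1/2)=\det(I+BT_0)^2\det C^-=\epsilon^6\left((2+2b)^2\big(1+\overline{\theta^2}\big)+o(1)\right).
\]
Comparing with (\ref{eq:VZ}) gives
\[
\liminf_{\epsilon\to0}\frac{V(\mu(1/2))}{\det D_S(1/2)}\ge\frac{b^2}{(1+b)^2}\;\frac{\exp\left(2\,\overline{\log(1+\theta^2)}\right)}{1+\overline{\theta^2}}.
\]
Take $\theta(x)=\tanh(k\sin x)$. As $k\to\infty$ and $b\to\infty$, the right-hand side tends to $2$.
\qed

\textit{Proof of Theorem \ref{th:proc}(ii).}\\
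Let $v_1,v_2,v_3\in\R^2$ be unit vectors with sum zero, let $S$ be uniform on the unit disc, and let $a>4$.
With probability $3/(4a^2)$, independently of $S$, put
\[
(Y_1,Y_2,Y_3)=(av_1+S,\,-v_2,\,-v_3).
\]
Otherwise put $Y_j=\langle v_j,S\rangle v_j$ for $j=1,2,3$. Let $\mu_j$ be the law of $3Y_j$; note that $D_1>0$.

We claim that this triple is optimal. In any coupling, $Y_2=t_2v_2$ and $Y_3=t_3v_3$ with $t_2,t_3\in[-1,1]$,
and $\E(t_2^2+t_3^2)$ is fixed by the marginals. So it suffices to check that, for each value $y$ of $Y_1$, our choice of $(t_2,t_3)$ maximises
\beas
&&\|y+t_2v_2+t_3v_3\|^2-\frac32(t_2^2+t_3^2)\\
&&\qquad=\|y\|^2+2t_2\langle y,v_2\rangle+2t_3\langle y,v_3\rangle-\frac12(t_2+t_3)^2
\eeas
over $[-1,1]^2$. For $y=t_1v_1$ this expression is maximal when $t_1+t_2+t_3=0$, which holds for $t_j=\langle v_j,S\rangle$.
For $\|y-av_1\|\le1$ both partial derivatives are at most $4-a<0$, so the maximum is at $t_2=t_3=-1$. This proves the claim.

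The barycentre $\nu$ is therefore the law of $Y_1+Y_2+Y_3$, which is a mixture of the uniform laws on a disc of radius $3/2$ and on a disc of radius $1$.
By concavity of the entropy, $h(\nu)\ge\log\pi$ for all $a$.

It remains to show that the determinant of the Procrustes mean tends to $0$ as $a\to\infty$.
Put $R_j=(\cov Y_j)^{1/2}$. Since $\langle v_j,S\rangle$ has variance $1/4$,
\[
R_1\to v_1v_1^T,\qquad R_2\to\frac12v_2v_2^T,\qquad R_3\to\frac12v_3v_3^T.
\]
The Procrustes mean is the covariance of $\sum_jR_jN^{(j)}$, where the standard Gaussian vectors $N^{(j)}$ are coupled so as to maximise
$\E\|\sum_jR_jN^{(j)}\|^2$. Their joint covariance matrices range over a fixed compact set.
Hence every limit point of maximisers is a maximiser for the limiting $R_j$.
In the limit $R_jN^{(j)}=\tau_jv_j$, where the $\tau_j$ have mean zero and standard deviations $1$, $1/2$ and $1/2$, and
\[
\E\Big\|\sum_j\tau_jv_j\Big\|^2=\frac32\sum_j\E\tau_j^2-\frac12\E\Big(\sum_j\tau_j\Big)^2 .
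\]
This is maximal exactly when $\sum_j\tau_j=0$, which for these standard deviations forces $\tau_2=\tau_3=-\tau_1/2$.
Then $\sum_j\tau_jv_j$ lies on a line. So every limit point of the Procrustes means is singular,
and their determinants tend to $0$ while $V(\nu)$ stays bounded away from $0$.
\qed

\end{document}
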